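\documentclass[fontsize=12pt,paper=letter]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\D}{{\mathcal{D}^2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\dsphere}{{\mathbb{S}^{d-1}}}
\newcommand{\dr}{\,\mathrm{d}r}
\newcommand{\domega}{\,\mathrm{d}\omega}
\newcommand{\dOmega}{\,\mathrm{d}\Omega}
\DeclareMathOperator{\trace}{Trace}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}[section]
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\begin{document}
\title{A Short Proof of the Moment Expansion of the Energy Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Langmore expanded the energy distance between two nearby distributions in
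inverse powers of their common scale $\lambda$. The difference of means enters
at order $1/\lambda$, and the difference of covariances at order $1/\lambda^3$.
This note gives a shorter proof, with the same hypotheses and the same
conclusion. The law of cosines splits the Fourier integrand into an amplitude
term and a phase term. The coefficients can then be read from the series for
$\cosh$ and $\cos$, and the integrand is never differentiated. The same
estimate bounds the remainder.
\end{abstract}

\section{Introduction}

Suppose a probabilistic forecast $X\in\Rd$ is trained to resemble a target $Y$
by minimizing the squared \emph{energy distance}
\begin{align*}
  \D(X,Y) := \E\|X-Y\| - \tfrac12\E\|X-X'\| - \tfrac12\E\|Y-Y'\|.
\end{align*}
Here $X'$ and $Y'$ are copies of $X$ and $Y$, and the four vectors are
independent. A model that cannot match $Y$ exactly has to leave some errors in
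place, and its user would like to know which errors this loss penalizes most.

The question is easiest to study in frequency space. If $X$ and $Y$ have finite
first moments and characteristic functions $F$ and $G$, then
\cite[Proposition~1]{SR}
\begin{align}
  \label{eq:fourier}
  \D(X,Y) = \frac{1}{c_d}\int_\Rd
  \frac{|F(\omega)-G(\omega)|^2}{\|\omega\|^{d+1}}\domega,
  \qquad
  c_d := \frac{2\pi^{(d+1)/2}}{\Gamma\left(\frac{d+1}{2}\right)}.
\end{align}
Starting from this classical formula, Langmore \cite[Proposition~3.1]{L} gave
an answer for distributions whose common scale $\lambda$ is large compared with
their difference. An error in the mean costs order $1/\lambda$, whereas an
error in the covariance costs only order $1/\lambda^3$.

The proof in \cite{L}, which is the only one we know of, treats $|FG|$ as a
weight and finds the Taylor polynomial of $|F-G|^2/|FG|$. To do so it applies
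the multivariate product and chain rules four times. The third derivative has
eleven terms, and eleven terms of the fourth survive at the origin. The
remainder bound is stated there as an immediate consequence of the hypotheses.
The paper also mentions that Pizzetti's formula offers a shortcut for
spherically symmetric weights. That formula calls for iterated Laplacians of
the same function, and does not cover general weights.

We keep Langmore's weight, and replace all of the differentiation by the law of
cosines: if $F/G=e^{a+i\phi}$ with $a$ and $\phi$ real, then
\begin{align}
  \label{eq:cosines}
  \frac{|F-G|^2}{|FG|}
  = \frac{|F|^2+|G|^2-2|FG|\cos\phi}{|FG|}
  = 2\cosh a-2\cos\phi.
\end{align}
The right side has no terms mixing $a$ with $\phi$, so two scalar series give
both the coefficients and the error.

Splitting $|F-G|^2$ into amplitude and phase is not new. Li, Yu, Xiang and
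Mandic \cite[Section~2.2]{LYXM}, who credit earlier work, use the split to
design losses for generative models. They associate phase with location and
amplitude with scale. Our contribution is to use it to prove the expansion. For
the spherical case we use the standard device of trading a spherical integral
for a Gaussian one, as in \cite{F}.

Section~\ref{sec:intuition} illustrates the idea with Gaussians.
Section~\ref{sec:moments} states and proves the expansion, with the entire
proof in Section~\ref{sec:proof}. Section~\ref{sec:verification} checks the
constants against an exact formula.

\section{Intuition from Gaussians}
\label{sec:intuition}

Take $X\sim\calN(\mu,\lambda^2I+\Delta/2)$ and
$Y\sim\calN(0,\lambda^2I-\Delta/2)$, an example from \cite{L}. With
$m=\omega\cdot\mu$ and $q=\omega\cdot\Delta\omega$, we have exactly $a=-q/2$
and $\phi=m$. So \eqref{eq:cosines} reads
\begin{align*}
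  |F-G|^2
  = e^{-\lambda^2\|\omega\|^2}\left[2\cosh\frac q2-2\cos m\right]
  = e^{-\lambda^2\|\omega\|^2}
    \left[m^2+\frac{q^2}{4}-\frac{m^4}{12}+\cdots\right].
\end{align*}
By scaling, a term of degree $n$ in $\omega$ contributes a multiple of
$\lambda^{1-n}$ to \eqref{eq:fourier}. The mean first appears in degree two and
the covariance in degree four, which accounts for the orders $1/\lambda$ and
$1/\lambda^3$. For general distributions only one thing changes up to degree
four: skewness adds a cubic term to the phase.

\section{Leading moments from amplitude and phase}
\label{sec:moments}

\subsection{Statement of results}

The setting is that of \cite{L}. The laws of $X$ and $Y$ depend on a scale
parameter $\lambda>0$. They have finite third moments, and their characteristic
functions have the form $F=e^U$, $G=e^V$, with $U$ and $V$ continuous and zero
at the origin. Put $W:=U-V$.

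Let $\mu:=\E X-\E Y$ and $\Delta:=\Cov(X)-\Cov(Y)$. Let $\kappa_{jk\ell}$ be the
corresponding difference of third central moments, and let
$\beta_k:=\sum_j\kappa_{jjk}$. Define the homogeneous polynomials
\begin{align*}
  m(\omega):=\omega\cdot\mu,\qquad
  q(\omega):=\omega\cdot\Delta\omega,\qquad
  s(\omega):=\sum_{j,k,\ell}\kappa_{jk\ell}\,\omega_j\omega_k\omega_\ell,
\end{align*}
and the quartic
\begin{align*}
  P:=3q^2-m^4-4ms.
\end{align*}
The mean, covariance and third central moment are the first three cumulants.
The cubic Taylor polynomial of $W$ at the origin is therefore
\begin{align}
  \label{eq:cumulants}
  -\frac q2+i\left(m-\frac s6\right).
\end{align}
Constants implied by $\lesssim$ and $O(\cdot)$ depend on neither $\lambda$ nor
$\omega$. Surface measure on $\dsphere$ is denoted by $\mathrm{d}\Omega$.

\begin{assumptions}[As in \cite{L}]\mbox{}\label{assumptions}
  \begin{enumerate}[label=(\roman*)]
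    \item $d>1$.
    \item $|F(\omega)G(\omega)|=H(\lambda\omega)$ for a function $H$.
    \item Write
      $\|f\|_{C^5_r}:=\sup_{\|\omega\|\le r}\sum_{|\alpha|\le5}
      |\partial^\alpha f(\omega)|$.
      There are a fixed function $B$ and a number $b\in(0,1)$ such that
      $\|e^W\|_{C^5_r}+\|e^{-W}\|_{C^5_r}\le B(r)$ for all $r$, and
      \begin{align*}
        \int_\Rd\frac{H(\lambda\omega)}{\|\omega\|^{d+1}}\,
        \|\omega\|^5B(\|\omega\|)\domega\lesssim\frac{1}{\lambda^{4-b}}.
      \end{align*}
    \item (For the spherical case only.) $H(\omega)=h(\|\omega\|)$.
  \end{enumerate}
\end{assumptions}

\begin{proposition}[Langmore's expansion]
  \label{prop:main}
  If (i)--(iii) hold, then
  \begin{align}
    \label{eq:general}
    \begin{split}
      \D(X,Y)
      &=\frac{1}{c_d\lambda}\int_0^\infty\!\int_\dsphere
        H(r\theta)\,m(\theta)^2\dOmega(\theta)\dr\\
      &\quad+\frac{1}{12c_d\lambda^3}\int_0^\infty r^2\int_\dsphere
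        H(r\theta)\,P(\theta)\dOmega(\theta)\dr+R(\lambda),
    \end{split}
  \end{align}
  where $|R(\lambda)|\lesssim1/\lambda^{4-b}$. If (iv) holds as well, then
  \begin{align}
    \label{eq:spherical}
    \begin{split}
      \D(X,Y)
      &=\frac{\Vol(\dsphere)}{c_d\,d\,\lambda}\,\|\mu\|^2\int_0^\infty h(r)\dr\\
      &\quad+\frac{\Vol(\dsphere)}{4c_d\,d(d+2)\,\lambda^3}
        \Big[2\|\Delta\|_F^2+\trace(\Delta)^2-\|\mu\|^4-4\beta\cdot\mu\Big]
        \int_0^\infty h(r)r^2\dr\\
      &\quad+R(\lambda).
    \end{split}
  \end{align}
\end{proposition}

\subsection{On the use of assumptions~\ref{assumptions}}

The integrals in the proposition converge absolutely. Indeed $W(0)=0$ forces
$B\ge2$, so (iii) in polar coordinates shows that $r^3H(r\theta)$ is integrable
with respect to $\mathrm{d}r\,\mathrm{d}\Omega$. Since $0\le H\le1$, so are
$H(r\theta)$ and $r^2H(r\theta)$.

The proof does not need (i). It uses the derivative bounds in (iii) only on the
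unit ball, and only up to order four. Outside that ball it uses only
$|e^W|+|e^{-W}|\le B(\|\omega\|)$. The function $W$, and with it $\mu$,
$\Delta$ and $\kappa$, is allowed to vary with $\lambda$.

\subsection{Proof of proposition~\ref{prop:main}}
\label{sec:proof}

\begin{proof}[Proof of \eqref{eq:general}]
Write $W=a+i\phi$ and $K:=2\cosh a-2\cos\phi$. By \eqref{eq:cosines} and (ii),
$|F-G|^2=H(\lambda\omega)K$. We claim that
\begin{align}
  \label{eq:pointwise}
  \left|K-m^2-\frac{P}{12}\right|\lesssim\|\omega\|^5B(\|\omega\|)
  \qquad\text{for all }\omega\in\Rd.
\end{align}

Since $\nabla W=e^{-W}\nabla e^W$, assumption (iii) bounds the derivatives of
$W$ of orders one to four on the unit ball, in terms of $d$ and $B(1)$ alone.
In particular $\mu$, $\Delta$ and $\kappa$ are $O(1)$. For $\|\omega\|\le1$,
Taylor's theorem and \eqref{eq:cumulants} now give
\begin{align*}
  a=-\frac q2+O(\|\omega\|^4),\qquad \phi=m-\frac s6+O(\|\omega\|^4).
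\end{align*}
Substituting into the series for $\cosh$ and $\cos$,
\begin{align}
  \label{eq:series}
  K=a^2+\phi^2-\frac{\phi^4}{12}+O(a^4+\phi^6)
   =\frac{q^2}{4}+\left(m^2-\frac{ms}{3}\right)-\frac{m^4}{12}+O(\|\omega\|^5).
\end{align}
The polynomial on the right is $m^2+P/12$, and $B\ge2$, so
\eqref{eq:pointwise} holds on the unit ball. For $\|\omega\|>1$ it holds term
by term, because $0\le K\le|e^W|+|e^{-W}|+2\le2B(\|\omega\|)$ and
$m^2+|P|\lesssim\|\omega\|^4$.

Now replace $K$ by $m^2+P/12$ in \eqref{eq:fourier}. By \eqref{eq:pointwise}
and (iii), the error $R(\lambda)$ is $O(1/\lambda^{4-b})$. For $p$ homogeneous
of degree $n$, the substitution $\omega=r\theta/\lambda$ gives
\begin{align*}
  \int_\Rd\frac{H(\lambda\omega)}{\|\omega\|^{d+1}}\,p(\omega)\domega
  =\lambda^{1-n}\int_0^\infty r^{n-2}\int_\dsphere
   H(r\theta)\,p(\theta)\dOmega(\theta)\dr.
\end{align*}
Taking $p=m^2$ and $p=P/12$ yields \eqref{eq:general}.
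\end{proof}

\begin{proof}[Proof of \eqref{eq:spherical}]
Under (iv) we only need the averages of $m^2$ and $P$ over $\dsphere$. Let
$Z\sim\calN(0,I_d)$. Its direction is uniform and independent of its length, so
a homogeneous polynomial $p$ of degree $n$ has average $\E p(Z)/\E\|Z\|^n$. For
$m^2$ this is $\|\mu\|^2/d$. In degree four, the identity
$\E Z_jZ_kZ_\ell Z_n=\delta_{jk}\delta_{\ell n}+\delta_{j\ell}\delta_{kn}
+\delta_{jn}\delta_{k\ell}$ and the symmetry of $\Delta$ and $\kappa$ give
$\E\|Z\|^4=d(d+2)$ and
\begin{align*}
  \E\,q(Z)^2=2\|\Delta\|_F^2+\trace(\Delta)^2,\qquad
  \E\,m(Z)^4=3\|\mu\|^4,\qquad
  \E\,m(Z)s(Z)=3\beta\cdot\mu.
\end{align*}
Hence the average of $P$ is $3/(d(d+2))$ times the bracket in
\eqref{eq:spherical}, as required.
\end{proof}

\begin{remark*}
The argument also explains why there is no term of order $1/\lambda^4$. Since
$W(-\omega)=\overline{W(\omega)}$, the phase $\phi$ is odd. Using the fifth
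derivatives supplied by (iii), we get $\phi=m-s/6+O(\|\omega\|^5)$ on the unit
ball. Then \eqref{eq:series} and \eqref{eq:pointwise} hold with $\|\omega\|^6$
in place of $\|\omega\|^5$, and so
\begin{align*}
  |R(\lambda)|\lesssim\frac{1}{\lambda^5}\int_0^\infty r^4B(r/\lambda)
  \int_\dsphere H(r\theta)\dOmega(\theta)\dr.
\end{align*}
Thus $R(\lambda)=O(1/\lambda^5)$ whenever this last integral stays bounded.
\end{remark*}

\section{Closed form verification}
\label{sec:verification}

This section is an independent check of the constants and is not part of the
proof. In the example of Section~\ref{sec:intuition} take $\Delta=\tau I$, and
put $g:=\Gamma(\frac{d+1}{2})/\Gamma(\frac d2)$. The formula for the mean of a
noncentral chi distribution gives, as $\lambda\to\infty$,
\begin{align*}
  \frac{\D(X,Y)}{g}
  &=2\lambda\;{}_1F_1\!\left(-\frac12;\frac d2;-\frac{\|\mu\|^2}{4\lambda^2}\right)
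    -\sqrt{\lambda^2+\tau/2}-\sqrt{\lambda^2-\tau/2}\\
  &=\frac{\|\mu\|^2}{2d\lambda}
    +\frac{1}{16\lambda^3}\left[\tau^2-\frac{\|\mu\|^4}{d(d+2)}\right]
    +O(1/\lambda^5).
\end{align*}
In \eqref{eq:spherical} we have $h(r)=e^{-r^2}$, so the two radial integrals are
$\sqrt\pi/2$ and $\sqrt\pi/4$. Also $\Vol(\dsphere)/c_d=g/\sqrt\pi$, $\beta=0$,
and $2\|\Delta\|_F^2+\trace(\Delta)^2=d(d+2)\tau^2$. The two expansions agree.

\end{document}
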